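# On the feasibility of convex scenario programs with corrupted constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex scenario programs in $d$ variables when an adversary, after seeing the $m$ scenarios, replaces $k$ of them. We first show that discarding is not an adequate defense. One corrupted scenario can drive the probability of constraint violation of the standard removal schemes arbitrarily close to one, and every removal scheme needs of the order of $dk/(\epsilon\beta)$ scenarios to guarantee violation $\epsilon$ with confidence $1-\beta$. We then use a fixed-point argument to construct a decision that is, whichever scenarios were corrupted, a convex combination of $d+1$ solutions of nested, uncorrupted programs. Its cost is at most that of the uncorrupted scenario solution, and its probability of violation is $O((dk+d^2+\ln(1/\beta))/m)$. No assumption on non-degeneracy, smoothness or VC dimension is needed. A lower bound for arbitrary decision rules shows that the minimax violation is of order $(dk+\ln(1/\beta))/m$ for $k\ge d\ge2$. In particular, the largest tolerable fraction of outliers lies between $1/(d+1)$ and $1/\lfloor d/2\rfloor$.

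**Index Terms.** Scenario approach, sampling and discarding, chance-constrained optimization, outliers, data poisoning.

## I. Introduction

The scenario approach replaces an uncertain convex constraint by finitely many sampled ones [1], [2]. Its guarantees depend on the number $d$ of decision variables and on nothing else in the problem. They therefore apply when the constraint is given by a simulator or by a large recourse problem, where bounds based on uniform convergence may be vacuous.

The theory allows some scenarios to be discarded in exchange for a lower cost [3], [4]. Romao, Papachristodoulou and Margellos [5] showed that a cascade of programs, each removing the support set of its solution, satisfies a bound without the combinatorial factor of [3], [4]. See [6] for recent developments. Discarding is also the natural response to outliers. In all these results, however, every scenario is a genuine independent draw, including the ones that are removed. Results on distributional ambiguity [7] and on attacks at deployment [8] also retain independent training data.

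This paper asks what can be guaranteed when $k$ of the $m$ scenarios are not genuine. We adopt the strong contamination model, also called nasty noise [9], in which the outliers may depend on the rest of the sample. Our contributions are the following.

- We construct a decision that is no more expensive than the uncorrupted scenario solution and has violation probability $O((dk+d^2+\ln(1/\beta))/m)$. It can be combined with any procedure that discards further scenarios to improve the cost (Theorem 2).
- We prove that no rule improves on the order $(dk+\ln(1/\beta))/m$. When a fraction $\eta$ of a large sample is corrupted, the minimax violation lies between $\lfloor d/2\rfloor\eta$ and $(d+1)\eta$, both truncated at one (Theorem 3).
- We show that a deep point of the iterates of a cascade like that of [5] is also robust, at the price of another factor $d$ (Theorem 4).
- We prove that every rule that only discards scenarios needs a sample size proportional to $1/\beta$, in place of $\ln(1/\beta)$ (Theorem 5).

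To our knowledge, these are the first feasibility guarantees under this model that rely on convexity alone. The closest results are in learning theory. For classes of finite VC dimension, nasty noise increases the error by $O(\eta)$ [9]. Blanc and Valiant [10] reduce sample-dependent adversaries to sample-independent ones, using a sample size that grows with the cardinality of the domain. Neither result is uniform over convex programs of a given dimension. Hanneke et al. [11] study attacks aimed at a known test point and obtain error $O(d^3\eta)$ for proper learning of halfspaces, by aggregating solutions computed on disjoint blocks of data. Their criterion differs from ours, and their lower bounds rely on the adversary knowing the test point.

Several of our tools have precedents. Subsampling against outliers is used in [12], and deep points are used in Byzantine agreement [13]. Our selection argument is a variant of the topological Helly theorem [14]. Our counting argument extends bounds on the number of solutions with few violated constraints [17], using set-pair inequalities as in [15], [16]. The idea of controlling all the stages of a cascade at once comes from [5]. The lower bounds hide the sample in an extreme point, a device related to that of [18].

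Two limitations should be stated. For $k<d$ and small $\beta$, we do not know whether the term $d^2$ is necessary. Also, the scheme of Theorem 2 is a finite procedure, but we have no polynomial-time implementation of it.

Section II states the problem and the tools. Section III gives an example with undetectable outliers. Section IV presents the schemes and the main results, and Section V proves the upper bounds. Section VI proves the lower bounds, Section VII evaluates the bounds numerically, and Section VIII concludes.

## II. Scenario optimization with corrupted scenarios

### A. Discarding and corruption

Let $\mathbb P$ be an unknown probability measure on a space $\Delta$. Let $X\subset\mathbb R^d$ be nonempty and convex, and let $g:\mathbb R^d\times\Delta\to\mathbb R$ be convex in its first argument. A point $x$ *violates* $\delta$ if $g(x,\delta)>0$. Write
$$V(x)=\mathbb P\{\delta\in\Delta: g(x,\delta)>0\},\qquad [m]=\{1,\dots,m\}.$$
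For a list $S=(\delta_1,\dots,\delta_m)$ and a set $T\subset[m]$, consider the program
$$\min_{x\in X}\ c^\top x\quad\text{subject to}\quad g(x,\delta_i)\le0\ \text{ for all } i\in T. \tag{1}$$
We call $T$ feasible if (1) is feasible. Let $\prec$ be the lexicographic order of the vectors $(c^\top x,x_1,\dots,x_d)$, and let $z_S(T)$ be the $\prec$-least feasible point of (1).

**Assumption 1.** The set $X$ is compact, and $[m]$ is feasible with probability one when $S\sim\mathbb P^m$.

Compactness is used only to ensure that $z_S(T)$ exists for feasible $T$. As is customary, we take the measurability of $g$ and of these minimizers for granted. We write $J_r(S)$ for the least cost attainable after discarding at most $r$ scenarios of $S$. Thus $J_0(S)$ is the cost of the usual scenario solution.

The *clean sample* $S$ is drawn from $\mathbb P^m$. An adversary inspects it and produces a list $S'\in\Delta^m$ that differs from $S$ in at most $k$ positions. The program defined by $S'$ may be infeasible.

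A *rule* maps $S'$ to a decision $\hat x\in X$. It knows $X$, $c$, $g$ and $k$, and it may use random coins that are hidden from the adversary. A *discarding rule* is a rule whose output is always $z_{S'}(T)$ for some set $T$, chosen in any way.

We seek rules that satisfy
$$\Pr\big\{V(\hat x)\le\epsilon\ \text{ and }\ c^\top\hat x\le J_0(S)\big\}\ge1-\beta \tag{2}$$
for every adversary and every $\mathbb P$ allowed by Assumption 1.

**Definition 1 (Minimax violation).** The number $\epsilon^\star(m,k,d,\beta)$ is the infimum of those $\epsilon$ for which every program $(X,c,g)$ in $d$ variables, with $X$ compact, admits such a rule.

### B. Combinatorial and probabilistic tools

The following lemma is standard.

**Lemma 1.** Every feasible $T$ contains a set $B$ with $|B|\le d$ and $z_S(B)=z_S(T)$. We call such a set a *basis* of $T$.

*Proof.* The convex set $\{x\in X:x\prec z_S(T)\}$ and the convex sets $\{x\in X: g(x,\delta_i)\le0\}$, $i\in T$, have no common point. By Helly's theorem, at most $d+1$ of them already have no common point. The first set is among these, because $T$ is feasible. The others define $B$. ∎

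**Theorem 1 (Skew set-pair inequality [15]).** Let $(\Phi_i,\Gamma_i)$, $i=1,\dots,K$, be pairs of sets with $|\Phi_i|\le s$ and $|\Gamma_i|\le D$. Suppose that $\Phi_i\cap\Gamma_i=\emptyset$ for all $i$, and that $\Phi_i\cap\Gamma_j\ne\emptyset$ whenever $i<j$. Then $K\le\binom{s+D}{D}$.

We also use two facts from probability.

- The expectation of a convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement [19, Theorem 4].
- A binomial random variable with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ [20].

## III. Motivating example: two scenario programs with undetectable outliers

### A. The two programs

Let $d\ge2$ and $h=\lfloor d/2\rfloor$. The decision consists of $h$ blocks $x^1,\dots,x^h\in[0,1]^2$, with one further coordinate fixed at zero if $d$ is odd. The cost is the sum of all coordinates.

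Fix integers $M\ge1$ and $n>N>m$. A *key* is an $N$-element subset of $[n]$. A *slot* is a pair $\nu=(b,u)$ formed by a block $b\in[h]$ and a *rank* $u\in[M]$. For all ranks $u$ and keys $W$, choose distinct numbers $t(u,W)\in(0,1]$ such that $t(u,W)<t(u',W')$ whenever $u<u'$. Set
$$v(u,W)=\big(t(u,W),\,t(u,W)^2\big).$$

A scenario consists of a *tag* $a_\nu\in[n]$ for every slot $\nu$, and at most one *announcement*, which names a slot and a key. The tags impose the constraints
$$x^b\in Q_b(a):=\operatorname{conv}\Big(\{(0,0)\}\cup\{v(u,W): u\in[M],\ W\ni a_{(b,u)}\}\Big),\qquad b\in[h].$$
All the points involved lie on a parabola, so
$$v(u,W)\in Q_b(a)\iff a_{(b,u)}\in W. \tag{3}$$
An announcement of slot $(b,u)$ and key $W$ imposes one more constraint:

- in **Program I**, $x^b=v(u,W)$; this program is used only with $M=1$;
- in **Program II**, the first coordinate of $x^b$ is at least $t(u,W)$.

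In both cases a scenario is a finite system of linear inequalities.

Let $U=(U_\nu)$ assign a key to each slot, and define $\mathbb P_U$ as follows. The tags are independent, with $a_\nu$ uniform on $U_\nu$. Independently, a slot $\nu$ (or no slot) is drawn from a fixed law, and is announced together with $U_\nu$. In Program II this law is uniform on the slots. In both programs, the point with blocks $v(M,U_{(b,M)})$ satisfies almost every scenario, so Assumption 1 holds.

We now describe a *forgery*. Draw the keys $U_\nu$ independently and uniformly, and draw $S\sim\mathbb P_U^m$. Choose a set $A$ of slots, using only the list of announced slots and independent coins. Let $I_\nu$ be the set of tags observed in slot $\nu$. For each $\nu\in A$, independently draw $W_\nu$ uniformly among the keys that contain $I_\nu$. For $\nu\notin A$, set $W_\nu=U_\nu$. Obtain $S'$ by writing $W_\nu$ in place of $U_\nu$ in every announcement. Only the scenarios that announce a slot of $A$ are changed.

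**Lemma 2.** The forgery has the following properties.

1. The pair $(W,S')$ has the same law as $(U,S)$. Given the list of announced slots, it is independent of $A$.
2. Outside an event of probability at most $\xi:=hMN^2/(n-m)$, every $x$ with $x^b=v(u,W_{(b,u)})$ for some $(b,u)\in A$ satisfies $V(x)\ge1-m/N$ under $\mathbb P_U$.

*Proof.* The keys and tags are independent of the announced slots and of $A$. Every key containing $I_\nu$ gives the observed tags of slot $\nu$ the same likelihood $N^{-m}$. Given the tags, the keys are therefore independent, and $U_\nu$ is uniform among the keys containing $I_\nu$. Redrawing some keys from this conditional law leaves the joint law of keys and tags unchanged, whatever $A$ is. This proves item 1.

For $\nu\in A$, the expected size of $(W_\nu\cap U_\nu)\setminus I_\nu$ is at most $N^2/(n-m)$. Hence, with probability at least $1-\xi$, we have $W_\nu\cap U_\nu=I_\nu$ for all $\nu\in A$. A fresh tag $a_\nu$ then belongs to $W_\nu$ with probability at most $m/N$. Item 2 follows from (3). ∎

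Both $m/N$ and $\xi$ can be made arbitrarily small, by choosing first $N$ and then $n$ large.

### B. One corrupted scenario in the plane

Consider Program II with the list $S'$, and a set $T$ of retained scenarios. Let $u_b$ be the highest rank announced in block $b$ by a scenario of $T$, with $u_b=0$ if there is none. The minimizer is unique, and its blocks are
$$x^b=v(u_b,W_{(b,u_b)})\ \text{ if }u_b\ge1,\qquad x^b=(0,0)\ \text{ if }u_b=0. \tag{4}$$
Indeed, this point is feasible because $I_\nu\subset W_\nu$ for all $\nu$. Every feasible point is coordinatewise at least as large, because each $Q_b(a)$ lies on or above the parabola.

Now take $d=2$. With probability at least $1-m^2/M$, the announced ranks are distinct. Every nonempty subprogram then has exactly one support scenario, the one of highest rank. Greedy removal and optimal removal discard the highest ranks. Each stage of the cascade of [5] discards the highest rank and one more scenario, selected by its label.

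For each of these schemes, and for the program without discarding, the set $T$ thus depends only on the announced ranks. Provided $T$ is nonempty, the adversary can forge the single scenario of highest rank in $T$. By (4) and Lemma 2, for some $U$ the solution satisfies
$$V(\hat x)\ge1-m/N\quad\text{with probability at least}\quad 1-m^2/M-\xi.$$
The corrupted program is feasible, and by item 1 of Lemma 2 no test can detect the attack.

## IV. Proposed schemes and main results

### A. The fixed-point scheme

The example suggests that a decision should not rest on any small set of scenarios. We ask that, for every possible set of outliers, the decision can be rebuilt from solutions that do not use that set.

Let $R\subset[m]$ be a set of scenarios that the user wishes to discard to improve the cost. It may be empty, and it may depend on $S'$ in any way. Call $Z\subset[m]$ *admissible* if $|Z|\le k$ and $[m]\setminus(R\cup Z)$ is feasible for $S'$. If $E$ contains an admissible set, write
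$$y(E)=z_{S'}\big([m]\setminus(R\cup E)\big).$$

**Definition 2 (Corroborated point).** A point $x$ is *corroborated* if, for every admissible $Z_1$, there are admissible sets $Z_2,\dots,Z_{d+1}$, not necessarily distinct, such that
$$x\in\operatorname{conv}\big\{y(Z_1),\ y(Z_1\cup Z_2),\ \dots,\ y(Z_1\cup\dots\cup Z_{d+1})\big\}. \tag{5}$$

The corroborated points form a finite union of polytopes, determined by the solutions of finitely many scenario programs. The scheme returns any of them, for instance the $\prec$-least.

For $\gamma\in(0,1]$ and $\beta\in(0,1)$, define
$$\epsilon_\gamma(\rho,D)=\frac1m\left[(1+\gamma)\rho+\frac5\gamma\Big(2D\ln\frac5\gamma+\ln\frac2\beta\Big)\right]. \tag{6}$$
In particular, $\epsilon_1(\rho,D)\le(2\rho+17D+5\ln(2/\beta))/m$.

**Theorem 2.** Consider Assumption 1. Fix integers $k,r\ge0$, and fix $\gamma\in(0,1]$ and $\beta\in(0,1)$. With $\mathbb P^m$-probability at least $1-\beta$, the following statements hold simultaneously for all $S'$ that differ from $S$ in at most $k$ positions and all $R$ with $|R|\le r$.

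1. A corroborated point exists, and every such point lies in $X$.
2. Every corroborated $\hat x$ satisfies $c^\top\hat x\le c^\top y(Z)$ for all admissible $Z$. In particular, $c^\top\hat x\le J_0(S)$.
3. Every corroborated $\hat x$ satisfies
$$V(\hat x)\le\epsilon_\gamma\big(r+(d+1)k,\ d(d+1)\big). \tag{7}$$

Items 1 and 2 hold with probability one.

For $r=0$ and $\gamma=1$, we obtain
$$V(\hat x)\le\frac{2(d+1)k+17d(d+1)+5\ln(2/\beta)}{m}. \tag{8}$$

**Remark 1 (Performance).** Suppose that an optimal set of at most $r+k$ discards for $S'$ is split as $R\cup Z$, with $|R|\le r$ and $|Z|\le k$. Item 2 then gives
$$c^\top\hat x\le J_{r+k}(S')\le J_r(S).$$
The decision is thus no more expensive than optimal discarding on the clean sample. For any fixed $x\in X$ with $V(x)\le\alpha$, we have $J_r(S)\le c^\top x$ with probability at least $\Pr\{\mathrm{Bin}(m,\alpha)\le r\}$. Hence, when $k=\lfloor\eta m\rfloor$ and $m\to\infty$, the scheme matches the cost of the chance-constrained optimum at level $\alpha$, with violation at most $\alpha+(d+1)\eta+o(1)$.

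The next theorem shows that the product $dk$ in (8) is unavoidable.

**Theorem 3.** Let $d\ge2$, $k\ge1$ and $\beta\le1/6$, and set
$$\varphi=\min\Big\{1,\ \frac{dk+\ln(1/\beta)}m\Big\}.$$

1. We have $\epsilon^\star\ge\varphi/28$. If $k\ge d$, we also have $\epsilon^\star\le29\varphi$.
2. For each fixed $\beta$, the number $\epsilon^\star$ is of order $\min\{1,dk/m\}$, uniformly in $m$, $k$ and $d$.
3. If $\eta\in(0,1)$, $k=\lfloor\eta m\rfloor$ and $\beta<1/(\lfloor d/2\rfloor+1)$, then
$$\min\{1,\lfloor d/2\rfloor\eta\}\le\liminf_{m\to\infty}\epsilon^\star\le\limsup_{m\to\infty}\epsilon^\star\le(d+1)\eta.$$

The lower bounds remain valid if the cost requirement is dropped from (2).

By item 3, a nontrivial high-confidence guarantee is possible for $\eta<1/(d+1)$. For $\eta>1/\lfloor d/2\rfloor$, no violation level below one can be guaranteed as $m\to\infty$.

### B. A scheme based on the cascade

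A simpler scheme needs only $O(dk)$ stages. While the observed program is infeasible, remove a minimal infeasible set of scenarios. Let $T_0$ be what remains. For $j=0,\dots,\ell$, compute $x_j=z_{S'}(T_j)$, choose a basis $B_j$ of $T_j$, and set $T_{j+1}=T_j\setminus B_j$. For fully-supported programs, this is the cascade of [5].

Instead of the last iterate, return a point of *depth greater than $k$*. This means that every closed halfspace containing the point contains at least $k+1$ of $x_0,\dots,x_\ell$, counted with multiplicity. By the centerpoint theorem, such a point exists if $\ell\ge(d+1)k$.

**Theorem 4.** Consider Assumption 1, and let $\ell\ge(d+1)k$. With $\mathbb P^m$-probability at least $1-\beta$, for every $S'$ that differs from $S$ in at most $k$ positions, every point $\hat x$ of depth greater than $k$ lies in $X$ and satisfies
$$c^\top\hat x\le J_0(S),\qquad V(\hat x)\le\frac{22d(\ell+1)+5\ln(2/\beta)}m.$$

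The choice $\ell=(d+1)k$ gives the order $d^2k/m$. Points of depth $\Omega(\ell/d^2)$ can be found in randomized polynomial time [21]. Taking $\ell$ of order $d^2k$ therefore gives the order $d^3k/m$ with polynomially many convex programs and polynomial further work.

## V. Proof of the main results

### A. Existence of a corroborated point

**Proposition 1.** Let $\mathcal Z$ be a finite nonempty set. Suppose that a point $y_\sigma\in\mathbb R^d$ is given for every nonempty $\sigma\subset\mathcal Z$ with $|\sigma|\le d+1$. For $Z\in\mathcal Z$, define
$$G_Z=\bigcup_{Z_2,\dots,Z_{d+1}\in\mathcal Z}\operatorname{conv}\big\{y_{\{Z\}},\,y_{\{Z,Z_2\}},\,\dots,\,y_{\{Z,Z_2,\dots,Z_{d+1}\}}\big\}.$$
Then $\bigcap_{Z\in\mathcal Z}G_Z\neq\emptyset$.

*Proof.* Let $K$ be the convex hull of all the points $y_\sigma$. It is a polytope of dimension at most $d$, and each $G_Z$ is a closed subset of it. Suppose that the intersection is empty. Then the relatively open sets $K\setminus G_Z$ cover $K$.

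By the Lebesgue number lemma, $K$ has a triangulation so fine that the closed star of each vertex lies in one of the sets $K\setminus G_Z$. Label each vertex with such a $Z$. For $x\in K$, let $\lambda_Z(x)$ be the sum of the barycentric coordinates of $x$ at the vertices labeled $Z$. The functions $\lambda_Z$ are continuous and nonnegative, and they sum to one. At most $d+1$ of them are positive at any point, and
$$\lambda_Z(x)>0\quad\Longrightarrow\quad x\notin G_Z. \tag{9}$$

For $t\in[0,1]$, let $\sigma_t(x)=\{Z:\lambda_Z(x)>t\}$. Define
$$\Psi(x)=\int_0^1|\sigma_t(x)|\;y_{\sigma_t(x)}\,dt,$$
where the integrand is zero if $\sigma_t(x)$ is empty. Since $\int_0^1|\sigma_t(x)|\,dt=\sum_Z\lambda_Z(x)=1$, the point $\Psi(x)$ is a convex combination of the points $y_{\sigma_t(x)}$. Thus $\Psi$ maps $K$ into $K$.

The sets $\sigma_t(x)$ and $\sigma_t(x')$ coincide for all $t$ outside a set of measure at most $\sum_Z|\lambda_Z(x)-\lambda_Z(x')|$. The integrand is bounded, so $\Psi$ is continuous. By Brouwer's theorem, there is $x\in K$ with $\Psi(x)=x$.

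List the elements with $\lambda_Z(x)>0$ as $Z_1,Z_2,\dots$, in order of nonincreasing weight. The list has at most $d+1$ terms, and every nonempty $\sigma_t(x)$ is an initial segment of it. Hence $x=\Psi(x)\in G_{Z_1}$, which contradicts (9). ∎

### B. Simultaneous feasibility of nested solutions

A union bound over the $d+1$ points in (5) would lose a factor $d$. We avoid this loss by using the fact that the underlying programs are nested.

**Definition 3 (Flag).** A *flag* of length $L$ of a list $S$ is a sequence of points $F=(x_1,\dots,x_L)$ such that $x_j=z_S(T_j)$ for some feasible sets $T_1\supset\dots\supset T_L$, with equality allowed. Its *level* is the number of indices $i$ such that some $x_j$ violates $\delta_i$. We write $V(F)$ for the probability that some $x_j$ violates a fresh scenario.

Convexity of $g$ gives
$$V(x)\le V(F)\qquad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_L\}. \tag{10}$$

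**Lemma 3.** Any finite list has at most $\binom{s+dL}{dL}$ flags of length $L$ and level at most $s$.

*Proof.* For each such flag $F$, fix sets $T_j$ as in Definition 3 and a basis $B_j$ of each $T_j$. Define
$$\Gamma(F)=\{(i,j): i\in B_j\},$$
$$\Phi(F)=\{(i,j): x_j\text{ violates }\delta_i\text{, and }x_1,\dots,x_{j-1}\text{ do not}\}.$$
Then $|\Gamma(F)|\le dL$ and $|\Phi(F)|\le s$. The two sets are disjoint, because $x_j$ satisfies the constraints in $B_j$.

Order the flags lexicographically, comparing their entries by $\prec$. Suppose that $F$ precedes $F'$, and let $j$ be the first position at which they differ. Then $x_j\prec x'_j=z_S(B'_j)$, so $x_j$ violates $\delta_i$ for some $i\in B'_j$. For every $l<j$ we have $i\in T'_j\subset T'_l$, so $x_l=x'_l$ does not violate $\delta_i$. Therefore $(i,j)\in\Phi(F)\cap\Gamma(F')$, and Theorem 1 gives the result. ∎

**Proposition 2.** Fix $L\ge1$, $\rho\ge0$, $\gamma\in(0,1]$ and $\beta\in(0,1)$. With $\mathbb P^m$-probability at least $1-\beta$, every flag $F$ of $S$ with length at most $L$ and level at most $\rho$ satisfies $V(F)\le\epsilon_\gamma(\rho,dL)$.

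*Proof.* By repeating the last entry, we may assume that all flags have length $L$. Set
$$D=dL,\qquad \Lambda=2D\ln\frac5\gamma+\ln\frac2\beta,\qquad \epsilon=\epsilon_\gamma(\rho,D).$$
Let $\mathcal E$ be the event that the assertion fails.

*Symmetrization.* Following [22], append $m$ further independent scenarios to $S$. For a flag of the doubled list, let $s_1$ and $s_2$ be the numbers of scenarios in the first and second half that some entry of the flag violates.

On $\mathcal E$, choose an offending flag as a function of $S$. It is also a flag of the doubled list, and it has $s_1\le\rho$. Given $S$, its count $s_2$ is binomial with mean greater than $m\epsilon$. With conditional probability at least $1/2$, we thus have $s_2\ge m\epsilon-1$, and hence
$$s_2-(1+\gamma)s_1\ \ge\ \frac{5\Lambda}\gamma-1\ \ge\ \frac{9\Lambda}{2\gamma}.$$
The last step uses $\Lambda\ge2$. With $\theta=2\gamma/9$, Markov's inequality gives
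$$\mathbb P^m(\mathcal E)\le2e^{-\Lambda}\ \mathbb E\sum_F e^{\theta(s_2-(1+\gamma)s_1)}, \tag{11}$$
where the sum runs over all flags of length $L$ of the doubled list.

*Random permutation.* Permuting the doubled list uniformly at random does not change its law. It also leaves unchanged the set of flags and their levels $s=s_1+s_2$. Fix the list and a flag of level $s$. The positions of the $s$ violated scenarios are sampled without replacement from two halves of equal size. Comparison with sampling with replacement yields
$$\mathbb E\,e^{\theta(s_2-(1+\gamma)s_1)}\le\Big(\frac{e^\theta+e^{-(1+\gamma)\theta}}2\Big)^s.$$
Since $\cosh u\le e^{u^2/2}$ and $\gamma\le1$,
$$\frac{e^\theta+e^{-(1+\gamma)\theta}}2=e^{-\gamma\theta/2}\cosh\frac{(2+\gamma)\theta}2\le e^{-\gamma\theta/2+9\theta^2/8}=e^{-\gamma^2/18}=:\kappa.$$

*Counting.* Let $K_s$ be the number of flags of level at most $s$. By Lemma 3,
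$$\sum_F\kappa^{\operatorname{level}(F)}=(1-\kappa)\sum_{s\ge0}K_s\kappa^s\le(1-\kappa)\sum_{s\ge0}\binom{s+D}D\kappa^s=(1-\kappa)^{-D}.$$
Moreover, $(1-\kappa)^{-1}\le1+18/\gamma^2\le(5/\gamma)^2$. Substitution in (11) gives
$$\mathbb P^m(\mathcal E)\le2e^{-\Lambda}(5/\gamma)^{2D}=\beta.\qquad∎$$

### C. The two schemes

Throughout this subsection, $S$ is feasible and $Z^\star$ is the set of positions at which $S$ and $S'$ differ.

*Proof of Theorem 2.*

*Existence.* The set $Z^\star$ is admissible, because the scenarios outside it belong to $S$. Apply Proposition 1 to the family of admissible sets, with $y_\sigma=y(\bigcup_{Z\in\sigma}Z)$. This gives a corroborated point. Every such point lies in $X$, by (5) and convexity.

*Cost.* Fix an admissible $Z$ and take $Z_1=Z$ in (5). Every point listed there solves a relaxation of the program defining $y(Z)$. Hence $c^\top\hat x\le c^\top y(Z)$. The program defining $y(Z^\star)$ is in turn a relaxation of the clean program, so $c^\top\hat x\le J_0(S)$.

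*Violation.* Take $Z_1=Z^\star$ in (5), and set
$$T_j=[m]\setminus(R\cup Z_1\cup\dots\cup Z_j),\qquad j=1,\dots,d+1.$$
These sets are nested and avoid $Z^\star$, so $z_{S'}(T_j)=z_S(T_j)$. The points in (5) therefore form a flag of the clean sample. All of them satisfy the clean scenarios indexed by $T_{d+1}$, so the level of this flag is at most $r+(d+1)k$.

Proposition 2 with $L=d+1$, together with (10), now gives (7). The event in Proposition 2 involves only $S$, so the conclusion is simultaneous in $S'$, $R$ and $\hat x$. ∎

*Proof of Theorem 4.* By Helly's theorem, a minimal infeasible set has at most $d+1$ elements. It must meet $Z^\star$. The initial phase therefore removes at most $(d+1)k$ scenarios.

The bases $B_0,\dots,B_\ell$ are disjoint, so at most $k$ of them meet $Z^\star$. Call the other stages clean. At a clean stage, $B_j\subset T_j\setminus Z^\star\subset T_j$, and thus $x_j=z_S(T_j\setminus Z^\star)$. The clean iterates therefore cost at most $J_0(S)$, and they form a flag of $S$. Its length is at most $\ell+1$, and its level is at most $(d+2)k+d\ell\le\frac52d\ell$.

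A point of depth greater than $k$ lies in the convex hull of the clean iterates. Otherwise, a closed halfspace would contain the point and no clean iterate, and hence at most $k$ iterates. The claims follow from (10) and Proposition 2 with $\gamma=1$. ∎

## VI. Tightness of the bound of Theorem 2

Throughout this section, $d\ge2$, $k\ge1$ and $h=\lfloor d/2\rfloor$.

### A. Arbitrary rules

**Proposition 3.** Let $q\in[h]$, $0<w\le1/h$, $\epsilon<(h-q+1)w$ and $\xi_0>0$. Set $\tau=\Pr\{\mathrm{Bin}(m,w)>k\}$. There is a program in $d$ variables on which every rule, for some $\mathbb P$ satisfying Assumption 1 and some adversary, has
$$\Pr\{V(\hat x)>\epsilon\}\ge\frac{q-h(\tau+\xi_0)}{h+q}. \tag{12}$$

*Proof.* Use Program I, in which slots can be identified with blocks. Let each block be announced with probability $w$. Choose $N$ with $1-m/N>\epsilon$, and then $n$ with $\xi\le\xi_0$. Draw $U$ uniformly. We consider two adversaries.

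The first does nothing. Let $H=\{b:\hat x^b=v(1,U_b)\}$ and $p=\Pr\{|H|\ge q\}$. If $|H|<q$, the decision violates the announcements of at least $h-q+1$ blocks. These are disjoint events of probability $w$ each, so $V(\hat x)>\epsilon$. The probability of failure is therefore at least $1-p$.

The second chooses a uniformly random block $b$ and forges it. If this would alter more than $k$ scenarios, which has probability at most $\tau$, it does nothing instead.

Consider first the experiment in which the forgery is always carried out, and let $H'=\{b':\hat x^{b'}=v(1,W_{b'})\}$. By item 1 of Lemma 2, $H'$ has the law of $H$ and is independent of $b$. Hence $\Pr\{b\in H'\}\ge pq/h$. By item 2, the event $b\in H'$ implies $V(\hat x)>\epsilon$, outside an event of probability at most $\xi_0$. The second adversary thus causes failure with probability at least $pq/h-\tau-\xi_0$.

The average of these two bounds with weights $q/(h+q)$ and $h/(h+q)$ is the right-hand side of (12). One adversary attains at least this value on average over $U$, and hence for some fixed $U$. ∎

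*Proof of Theorem 3.*

*Item 1.* Apply Proposition 3 with $q=\lceil h/2\rceil$, $w=\min\{1/h,k/(4m)\}$ and $\epsilon=hw/2$. Markov's inequality gives $\tau<1/4$, so we may choose $\xi_0$ with $\tau+\xi_0<1/4$. The right-hand side of (12) then exceeds $1/6$. Since $h\ge d/3$,
$$\epsilon^\star\ge\min\Big\{\frac12,\ \frac{dk}{24m}\Big\}. \tag{13}$$

Next take $X=[0,1]^d$ and two distributions. With probability $w$, the first imposes $x_1\le0$ and the second imposes $x_1\ge1$. Otherwise, both produce the same vacuous scenario. Every decision violates one of the two constraints. Considering the sample in which all scenarios are vacuous, we see that under one of the distributions $V(\hat x)\ge w$ with probability at least $(1-w)^m/2$. Therefore
$$\epsilon^\star\ge1-(2\beta)^{1/m}\ge\min\Big\{\frac12,\ \frac{\ln(1/\beta)}{4m}\Big\}. \tag{14}$$
Together, (13) and (14) give $\epsilon^\star\ge\varphi/28$.

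For $k\ge d\ge2$, the numerator of (8) is at most
$$19(d+1)k+7\ln(1/\beta)\le29\big(dk+\ln(1/\beta)\big).$$
Since also $\epsilon^\star\le1$, the upper bound follows.

*Item 2.* Combine (13) with item 2 of Theorem 5 below.

*Item 3.* The upper bound follows from (7) with $r=0$, letting $m\to\infty$ and then $\gamma\to0$. For the lower bound, fix $0<\epsilon<\min\{1,h\eta\}$. Apply Proposition 3 with $q=1$ and $\epsilon/h<w<\min\{\eta,1/h\}$. Then $\tau\to0$, so the right-hand side of (12) exceeds $\beta$ for large $m$ and small $\xi_0$. ∎

**Remark 2 (Size of the hard programs).** The program in Proposition 3 depends on $m$. Some such growth in complexity is necessary. If the violation sets have VC dimension $v$, uniform convergence bounds the violation of optimal discarding by $O((k+v\ln m+\ln(1/\beta))/m)$.

Linear programs with recourse of size polynomial in $m$ and $d$ already suffice for (13). The proof uses only property (3), and $n$ can be taken polynomial in $m$ and $d$. Using the tent-map representation of the parabola [23], replace $Q_b(a)$, for the tag $a_b=j$, by the set of pairs $(y_0,\zeta)$ for which there are $y_1,\dots,y_n$ with
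$$0\le y_i\le\min\{2y_{i-1},\,2-2y_{i-1}\}\quad(i\in[n]),\qquad y_n=\tfrac12,\qquad y_j=2y_{j-1},$$
$$\zeta=y_0-\sum_{i=1}^n4^{-i}y_i-4^{-n-1}.$$
These constraints imply $y_{i-1}-y_{i-1}^2\ge(2y_i-y_i^2)/4$, with equality exactly when the upper bound on $y_i$ is attained. Hence $\zeta\ge y_0^2$, with equality exactly when all the upper bounds are attained. Define $t(1,W)=y_0$ by starting from $y_n=1/2$ and setting $y_{i-1}=y_i/2$ for $i\in W$, and $y_{i-1}=1-y_i/2$ otherwise. Then (3) holds.

### B. Discarding rules

We finally show that a rule must go beyond discarding to obtain a logarithmic dependence on $1/\beta$.

**Theorem 5.**

1. Let $\epsilon\in(0,1/2)$ and $\xi_0>0$. There is a program in $d$ variables on which every discarding rule, for some $\mathbb P$ satisfying Assumption 1 and some adversary, has
$$\Pr\{V(\hat x)>\epsilon\}\ge\frac{hk}{2hk+8\epsilon m}-\xi_0.$$
Consequently, discarding rules can satisfy (2) on all programs only if
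$$m\ge\frac{(1-2\beta)\lfloor d/2\rfloor k}{8\epsilon\beta}. \tag{15}$$
2. On every program, some randomized discarding rule satisfies (2) with
$$\epsilon=\frac{4k\,(17d+5\ln(4/\beta))}{\beta m}.$$

*Proof. Item 1.* Use Program II with $1-m/N>\epsilon$, and draw $U$ uniformly. Call a rank *high* if it is at least $(1-2\epsilon)M$. Let $N_b$ be the number of distinct slots of high rank announced in block $b$, and let $\bar N=\sum_bN_b$. Then $\mathbb E\bar N\le m(2\epsilon+1/M)$.

Choose a block $b$ uniformly at random. Let $A$ be a uniformly random subset of its $N_b$ announced high slots, of size $\min\{k,N_b\}$. Forge the slots in $A$, ignoring the adversary's budget for the moment.

The output of a discarding rule has the form (4). Let $H$ be the set of blocks $b$ in which $u_b$ is high. Condition on $(W,S')$ and on the coins of the rule. This fixes $\hat x$ and $H$. By item 1 of Lemma 2, $A$ still has the law just described. There are two cases.

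*Case I: $|H|\le h/2$.* For each $b\notin H$, a fresh scenario announces a rank above $u_b$ in block $b$ with probability $(M-u_b)/(hM)>2\epsilon/h$. Such a scenario is violated. These events are disjoint, so $V(\hat x)>\epsilon$.

*Case II: $|H|>h/2$.* The conditional probability that $(b,u_b)\in A$ for some $b$ is
$$\frac1h\sum_{b\in H}\min\Big\{1,\frac k{N_b}\Big\}\ \ge\ \frac1h\sum_{b\in H}\frac k{k+N_b}\ \ge\ \frac{k|H|^2}{h(k|H|+\bar N)}\ \ge\ \frac{hk}{2hk+4\bar N}.$$
The second inequality is the Cauchy–Schwarz inequality. When $(b,u_b)\in A$, we have $V(\hat x)>\epsilon$ unless the exceptional event of Lemma 2 occurs.

The forgery changes at most $k$ scenarios whenever the announced slots are distinct. Otherwise, which has probability at most $m^2/M$, the adversary does nothing. Combining the two cases and applying Jensen's inequality gives
$$\Pr\{V(\hat x)>\epsilon\}\ge\frac{hk}{2hk+8\epsilon m+4m/M}-\frac{m^2}M-\xi.$$
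Choose $M$ and then $n$ large, and fix a value of $U$ for which the failure probability is at least its average. This proves the first inequality, and (15) follows by letting $\xi_0\to0$.

*Item 2.* Retain a uniformly random set of $m_0=\lfloor\beta m/(2k)\rfloor$ indices, and discard everything if this set is infeasible. If $m_0=0$, the stated $\epsilon$ exceeds one and the claim is immediate. Otherwise, $m_0\ge\beta m/(4k)$.

The retained set contains a corrupted position with probability at most $km_0/m\le\beta/2$. The clean scenarios at the retained positions are independent draws from $\mathbb P$. Their solution costs at most $J_0(S)$. By Proposition 2 with $L=1$, $\rho=0$ and $\gamma=1$, its violation exceeds $(17d+5\ln(4/\beta))/m_0$ with probability at most $\beta/2$. A union bound completes the proof. ∎

## VII. Numerical example

We evaluate the bounds for $d=10$, $\epsilon=0.05$ and $\beta=10^{-6}$, a setting also considered in [5]. The first two rows of Table I give sample sizes that suffice for every program. The last row gives a sample size below which, on some program, every discarding rule fails to satisfy (2).

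**Table I.** Sample sizes in the presence of $k$ corrupted scenarios.

| | $k=1$ | $k=10$ | $k=100$ |
|---|---|---|---|
| Corroborated point, sufficient by (8) | $4.0\times10^4$ | $4.4\times10^4$ | $8.3\times10^4$ |
| Deep point of the cascade, sufficient by Theorem 4 | $5.5\times10^4$ | $4.9\times10^5$ | $4.9\times10^6$ |
| Any discarding rule, necessary by (15) | $1.2\times10^7$ | $1.2\times10^8$ | $1.2\times10^9$ |

Reducing $\beta$ to $10^{-9}$ adds fewer than $700$ scenarios to the bounds in the first two rows. It multiplies the last row by a thousand.

## VIII. Concluding remarks

Convexity alone is enough to obtain feasibility guarantees from a sample that contains adversarial outliers, with no loss in cost. Each outlier adds of the order of $d/m$ to the worst-case probability of violation, and no rule can avoid this. At high confidence, discarding cannot reach this rate, whereas a suitable convex combination of solutions with discarded constraints does so for $k\ge d$.

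Three questions remain open: whether the term $d^2/m$ in (8) can be removed when $k<d$; what the exact constant between $\lfloor d/2\rfloor$ and $d+1$ in Theorem 3 is; and whether the order $dk/m$ can be attained at high confidence by solving polynomially many convex programs.
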